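# Lossless Toeplitz Chains: Perfectly Conditioned Factorization of Every Matrix at Optimal-Order Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Every matrix is a product of Toeplitz matrices, and this fact underlies a recent approach to parameter-efficient fine-tuning. However, the known factorizations give no control on the norms of the factors, and long chains have been observed to suffer from exploding gradients. We prove that universality requires no loss of conditioning. Every real or complex $n\times n$ matrix is a product of $O(m)$ block-wise Toeplitz matrices over the same field, where $m$ is the size of the Toeplitz blocks. All but two factors are unitary, and each singular value of the matrix equals the product of the corresponding singular values of the factors. The order $m$ is optimal. In particular, the orthogonal Toeplitz matrices generate the orthogonal group with diameter $\Theta(n)$. Furthermore, we show that short chains can be forced to be unstable. At any fixed length, approximating an explicit rank-one matrix requires the product of the norms to exceed the norm of the product by a factor $m^{1-o(1)}$. For rank at most $n/m$, length $\Theta(\log m)$ is necessary and sufficient to remove this loss.

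## 1 Introduction

Toeplitz matrices have few parameters and can be applied by FFT. Ye and Lim [17] proved that their products nevertheless exhaust all complex matrices. Building on this, Li et al. [11] introduced ToPA, which adapts a pretrained weight as
$$W=W_0(I+T_1\cdots T_t).$$
Here $n=mp$, and each $T_i$ is a $p\times p$ array of $m\times m$ Toeplitz blocks. They proved that length $t=O(m)$ suffices to represent every complex matrix.

Their main experiments use $t=2$ or $3$, because longer chains trained badly. They attribute this to the accumulation of spectral norms along the chain, as in recurrent networks. The theorem that justifies the architecture thus concerns a regime that appears numerically unusable. This raises the following question:

> *Can a Toeplitz chain be universal and well conditioned at the same time, and how long must it be?*

We call a chain **lossless** if $\prod_i\|T_i\|=\|\prod_iT_i\|$. Such a chain does not amplify gradients at any layer. We show that every matrix has a lossless chain of length $O(m)$.

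The main task is to factor a unitary matrix into $O(m)$ *unitary* Toeplitz factors. Elimination uses $m$ block reflections, so each should cost $O(1)$ factors. Some reflections provably cost $\Omega(\log m)$. We show that a *random* reflection costs $O(1)$ on average, and then write the target as a product of two random matrices.

Our contributions are as follows:

- **Lossless universality.** Every matrix has a Toeplitz factorization of optimal-order length in which all singular values multiply exactly (Thm. 4.1).
- **Instability of short chains.** Chains of bounded length must lose a factor $m^{1-o(1)}$ on a rank-one target, and this exponent is sharp (Thm. 4.2).
- **Low-rank updates.** Every update of rank at most $sp$ has a lossless chain of length $O(s\log 2m)$, and a random one needs only $O(s)$ on average (Thm. 4.3).

## 2 Preliminaries

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $n=mp$. All factors have entries in $\mathbb F$, and "unitary" means orthogonal when $\mathbb F=\mathbb R$. We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\dots\ge\sigma_n$ for the singular values. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

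### 2.1 Toeplitz Factorization and its Limitation

A fixed permutation of coordinates turns every block-wise Toeplitz matrix into the form
$$T=(\tau_{i-j})_{0\le i,j<m},\qquad \tau_j\in\mathbb F^{p\times p}.$$
We use this form throughout. We call $T$ a **Toeplitz factor** and its block indices **slots**. The case $p=1$ gives ordinary Toeplitz matrices.

If $\tau_j$ depends only on $j \bmod m$, then $T$ is a block circulant. It is unitarily equivalent over $\mathbb C$ to the direct sum of its Fourier blocks $\sum_{j=0}^{m-1}\tau_j\zeta^j$, where $\zeta^m=1$. It is real exactly when conjugate roots carry conjugate blocks.

**Theorem 2.1** ([17] for $p=1$, [11] in general). *Over $\mathbb C$, a generic matrix is a product of $\lfloor m/2\rfloor+1$ Toeplitz factors, and every matrix is a product of at most $2m+5$.*

The proofs show that a polynomial map is dominant, which gives **no bound on the factors**. Indeed, factors can diverge while their product converges [10, Ex. 3.14]. We do not use Thm. 2.1.

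### 2.2 Gradient Amplification

Let $A=T_1\cdots T_t\ne0$, and let $T_{<i}$ and $T_{>i}$ be the products before and after $T_i$. If a loss $\mathcal L$ has gradient $G$ with respect to $A$, its matrix gradient with respect to $T_i$ is $\nabla_i\mathcal L=T_{<i}^*GT_{>i}^*$, as in [11]. Define
$$\gamma_i=\frac{\|T_{<i}\|\,\|T_i\|\,\|T_{>i}\|}{\|A\|},\qquad \Gamma=\frac{\prod_i\|T_i\|}{\|A\|}.$$
Then $\gamma_i$ is the best constant in $\|T_i\|\,\|\nabla_i\mathcal L\|_F\le\gamma_i\|A\|\,\|G\|_F$. Both quantities are invariant under rescaling the factors.

**Proposition 2.2.** *For every $i$, we have $1\le\gamma_i\le\Gamma\le\gamma_1\cdots\gamma_t$.*

Hence a chain is lossless exactly when every $\gamma_i$ equals $1$. We write $L(A)$ for the least length of a lossless chain with product $A$.

## 3 Methodology

### 3.1 Unitary Factors and Frames

For a unitary $U$, let $\ell(U)$ be the least number of unitary Toeplitz factors with product $U$, or $\infty$ if there are none. Then $\ell(UV)\le\ell(U)+\ell(V)$ and $\ell(U^*)=\ell(U)$.

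For a set $J$ of slots, let $E_J$ consist of the corresponding block columns of the identity. Put $P_J=E_JE_J^*$ and $E_a=E_{\{a\}}$. Let $Z$ be the cyclic shift, so that $ZE_i=E_{i+1\bmod m}$.

**Lemma 3.1** (Slot operations). *Let $J$ be an interval and $Q\in\mathbb F^{p\times p}$ with $\|Q\|\le1$. The block diagonal matrix with $Q$ on each slot of $J$ and $I_p$ elsewhere is a product of three Toeplitz factors of norm at most $1$. They are unitary if $Q$ is.*

**Lemma 3.2** (Few slots). *For each fixed $m$, the length $\ell(U)$ is bounded uniformly in $p$ and $U$.*

For the rest of Sec. 3 we therefore assume $m\ge54$. Let $\kappa$ be the largest power of two not exceeding $m/27$, and put $h=3\kappa$. Then
$$\kappa\ge2,\qquad \kappa>m/54,\qquad m\ge8h+3.$$

A **frame** is a matrix $X\in\mathbb F^{n\times p}$ with $X^*X=I_p$. We denote its blocks by $X_i$ and put $\widehat X(z)=\sum_iX_iz^i$. Its **cost** is
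$$c(X)=\min\{\ell(U):UE_0=X\}.$$

### 3.2 A Naive Construction

Block Householder elimination reduces a unitary matrix by $m$ reflections $I-2XX^*$ about frames. Each has length at most $2c(X)+3$. If every frame had bounded cost, we would be done. Thm. 4.2 rules this out: a unitary chain that sends the alternating unit vector to the constant unit vector has length $\Omega(\log m)$. We must therefore identify the frames that are cheap.

### 3.3 Toeplitz Gates

A **symbol** is a Laurent polynomial $F(z)=\sum_{|j|\le h}f_jz^j$ with $f_j\in\mathbb F^{p\times p}$. Write
$$\|F\|_\infty=\max_{|z|=1}\|F(z)\|,\qquad T_{J',J}(F)=(f_{i-j})_{i\in J',\,j\in J}.$$
We first place a small Toeplitz matrix exactly inside a unitary circulant.

**Proposition 3.3** (Embedding). *If $F$ is a symbol with $\|F\|_\infty\le1/25$, there is a unitary block circulant whose $j$-th block diagonal is $f_j$ for all $|j|\le h$.*

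Oblivious amplitude amplification [3] then removes the smallness assumption.

**Proposition 3.4** (Gates). *Let $J,J'\subseteq[0,h]$ each be a union of at most two intervals. Let $T=T_{J',J}(F)$ for a symbol with $\|F\|_\infty\le K$, where $K\ge1$.*

*(a) If $T^*T=I$, there is a unitary $U$ with $UE_J=E_{J'}T$ and $\ell(U)\le CK$.*

*(b) If $Y$ is a frame supported on $J$ and $X=E_{J'}TE_J^*Y$ is also a frame, then $c(X)\le CK(c(Y)+1)$.*

### 3.4 Preparing and Eliminating Frames

We measure the concentration of a frame in frequency by
$$\beta(X)=\frac1\kappa\sum_{\zeta^\kappa=1}\exp\|\widehat X(\zeta)\|.$$

**Proposition 3.5** (Preparation). *Every frame $X$ supported on $[0,\kappa)$ satisfies*
$$\text{(a)}\quad c(X)\le C\log m,\qquad\qquad\text{(b)}\quad c(X)\le C(1+\log\beta(X)).$$

Part (a) repeatedly halves the support. Part (b) is the key to the optimal order. For $p=1$, the largest Fourier coefficient of a random frame grows like $\sqrt{\log m}$, whereas the exponential average $\beta$ has bounded expectation.

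Elimination must also preserve the slots already processed. Let $J$ be an interval with first slot $a$, and let $X$ be a frame supported on $J$. Define $c_J(X)$ as the least $\ell(U)$ such that $UE_a=X$ and $U$ is the identity outside $J$.

**Proposition 3.6** (Elimination). *For every interval $J$ and every frame $X$ supported on it, $c_J(X)\le C\log m$. If $X$ is uniformly distributed among these frames, then $\mathbb E\,c_J(X)\le C$.*

## 4 Theoretical Analysis

The following results hold for all $m,p\ge1$ and over both fields.

### 4.1 Achieving Lossless Universality

**Theorem 4.1.**

*(i) Every unitary matrix is a product of at most $Cm$ unitary Toeplitz factors.*

*(ii) Every matrix $A$ is a product of $t\le Cm$ Toeplitz factors, all unitary except for at most two block circulants, such that*
$$\sigma_j(A)=\sigma_j(T_1)\,\sigma_j(T_2)\cdots\sigma_j(T_t)\qquad(1\le j\le n).$$

*(iii) Every chain with product $\operatorname{diag}(I_p,-I_p,I_p,\dots)$ satisfies $t\,\Gamma\ge m-1$. Hence the order $m$ in (i) and (ii) is optimal.*

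Taking $j=1$ shows that the chain in (ii) is lossless. Taking also $j=n$ shows that, for invertible $A$, the condition numbers of the factors multiply to that of $A$. For every unitary factor of this chain,
$$\sigma_n(A)\|G\|_F\le\|\nabla_i\mathcal L\|_F\le\sigma_1(A)\|G\|_F .$$

The theorem also yields an architecture that is universal and whose gradient bound is independent of depth. Leave two factors $T',T''$ free and constrain the others to be unitary. At every parameter value, the matrix gradient at a unitary factor is then at most $\|T'\|\|T''\|\|G\|_F$.

### 4.2 Instability of Short Chains

Fix a unit vector $\xi\in\mathbb R^p$, and put
$$u=m^{-1/2}(\xi,\xi,\xi,\dots),\qquad v=m^{-1/2}(\xi,-\xi,\xi,\dots).$$

**Theorem 4.2.** *Let $A=T_1\cdots T_t\neq0$ satisfy $|u^*Av|\ge\|A\|/3$, which holds whenever $\|A-uv^*\|\le1/2$. Then*
$$\Gamma\ge(\delta/6)^{t+1}\,m^{1-\delta}\qquad\text{for every }0<\delta<1 .$$
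*Conversely, every nonzero matrix of rank at most $p$ has a chain of length three with $\Gamma\le m$.*

For $m\ge3$, the choice $\delta=1/\log m$ gives
$$\Gamma\ge \frac{m}{e\,(6\log m)^{t+1}}.$$
Thus, for each fixed $t\ge3$, the best achievable $\Gamma$ over rank-one targets is $m^{1-o(1)}$ in the worst case. By Prop. 2.2, some layer then has $\gamma_i\ge m^{1/t-o(1)}$. This holds for every choice of factors, and hence for every initialization and optimizer that reaches the target.

### 4.3 Lossless Low-Rank Adaptation

**Theorem 4.3.** *Let $1\le s\le m$ be an integer.*

*(i) If $0<\operatorname{rank}A\le sp$, then $L(A)\le C\min\{m,\ s\log 2m\}$. The same bound holds for $\ell(U)$ if $U$ is unitary and $\operatorname{rank}(U-I)\le sp$.*

*(ii) Let $A$ be a random nonzero matrix of rank at most $sp$ whose law is invariant under left and right multiplication by unitaries. Then $\mathbb E\,L(A)\le Cs$.*

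*(iii) Some $A$ of rank at most $sp$ has $L(A)\ge(s+\log m)/C$.*

For rank at most $p$, the worst-case lossless length is therefore $\Theta(\log m)$, although three factors suffice algebraically.

A chain of length $O(s)$ has $O(spn)$ parameters, which is the order used by LoRA [8] at rank $sp$. By (ii), a product of independent Gaussian LoRA factors has a lossless chain within this budget on average.

## 5 Related Work

### 5.1 Toeplitz Factorizations

Ye and Lim [17] and Li et al. [11] proved Thm. 2.1. García-Marco, Márquez-Corbella and Seco [5] showed that the generic length does not suffice for every matrix. They also gave the scalar versions of the weighted shifts in Lemma 3.1 and of the three-factor construction in Thm. 4.2. Ju and Kim [10] bound factorization lengths from below by displacement rank, and Thm. 4.1(iii) is a nuclear-norm version of that argument. These works concern the number of factors. To our knowledge, no earlier result gives $O(m)$ factors with controlled conditioning.

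### 5.2 Structured Unitary Decompositions

Unitary parameterizations are a standard remedy for exploding gradients [1]. López Pastor, Lundeen and Marquardt [12] factor complex unitaries into $O(n)$ diagonal unitaries and Fourier transforms. A single diagonal unitary can need $n-1$ unitary Toeplitz factors, so substitution gives only $O(n^2)$.

The closest result is due to Idel and Wolf [9]. They write every complex unitary as $M_1\operatorname{diag}(1,U')M_2$ with unitary circulants $M_1,M_2$. Iterating produces circulants of shrinking sizes padded with identities, which are generally not Toeplitz.

### 5.3 Techniques

The amplification step is due to Berry et al. [3]. Block encodings of Toeplitz matrices in quantum circuits appear in [16], where the enclosing unitary need not be Toeplitz. Our halving step resembles state preparation by uniformly controlled rotations [13]. Taking the logarithm of a Herglotz integral is a classical device [6]. We also use block reflectors [14], the Householder recursion for Haar measure [15], and the Helson–Szegő argument [7]. The bounded-symbol estimate in App. A.9 is known for scalar Toeplitz matrices [2].

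## 6 Conclusion

Toeplitz chains are universal with no loss of conditioning, at a length within a constant factor of the algebraic optimum. Depth therefore does not force gradient explosion. On the contrary, logarithmic depth is needed to represent some rank-one updates stably.

# Appendix

## A Proof

### A.1 Proof of Prop. 2.2

Submultiplicativity gives $1\le\gamma_i\le\Gamma$. Regrouping the factors gives
$$\prod_{i=1}^t\gamma_i=\Gamma\prod_{i=1}^{t-1}\frac{\|T_{<i+1}\|\,\|T_{>i}\|}{\|A\|}\ge\Gamma.\qquad∎$$

### A.2 Proof of Lemma 3.1

Let $J=[a,a+k)$, and let $D$ be the corresponding block diagonal matrix for $[0,k)$. Then $DZ^k$ is a Toeplitz factor with $\tau_{k-m}=Q$, with $\tau_k=I_p$ if $k<m$, and with all other blocks zero. The required matrix is $Z^a(DZ^k)Z^{-a-k}$. ∎

### A.3 Proof of Lemma 3.2

The case $m=1$ is trivial, so let $m\ge2$.

**The case $p=1$.** Let $\mathcal G$ be the group generated by the unitary Toeplitz matrices. Let $\mathfrak g$ be the real span of the matrices $gBg^*$, where $g\in\mathcal G$ and $B$ is an anti-Hermitian circulant or skew-circulant. For each such generator,
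$$\ell(\exp(x\,gBg^*))\le2\ell(g)+1\qquad(x\in\mathbb R).$$
The space $\mathfrak g$ is invariant under conjugation by these exponentials. Differentiating shows that it is a Lie algebra.

Let $Z_-$ be the skew-circulant shift, so that $Z-Z_-=2e_0e_{m-1}^*$. For $\lambda\in\mathbb F$, the algebra $\mathfrak g$ contains $\lambda(Z-Z_-)-\bar\lambda(Z-Z_-)^*$. Conjugating by powers of $Z$ gives all matrices $\lambda e_{i+1}e_i^*-\bar\lambda e_ie_{i+1}^*$. These generate $\mathfrak{so}(m)$ over $\mathbb R$ and $\mathfrak{su}(m)$ over $\mathbb C$. In the complex case $\mathfrak g$ also contains the imaginary scalars. Thus $\mathfrak g$ is the full Lie algebra of the unitary group.

Choose a basis $B_1,\dots,B_d$ among the generators. By the inverse function theorem, the products $\prod_j\exp(x_jB_j)$ cover a neighbourhood of $I$. By compactness, a finite power of this neighbourhood covers the identity component. Over $\mathbb R$, one sign change from Lemma 3.1 reaches the other component.

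**General $p$.** Block Givens elimination writes $U$ as a product of at most $m^2$ unitaries, each acting on at most two slots. By the cosine–sine decomposition, each of these is a product of at most four one-slot unitaries and a matrix that acts as $\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}$ on two slots, with $\Theta$ real diagonal.

Lemma 3.1 handles the one-slot unitaries. In the original block-wise ordering, the remaining matrix is a direct sum of $p$ orthogonal $m\times m$ matrices. Factor each by the case $p=1$, pad to equal length with identities, and take direct sums. ∎

### A.4 Proof of Prop. 3.3

Let $\mathcal A$ be the algebra of block circulants over $\mathbb F$, with block diagonals indexed by $\mathbb Z_m$. Put $a=2h+1$ and $\Omega=[a-h,a+h]$, so that $0\notin\Omega$. Define on $\mathbb Z_m$
$$\chi=\frac1{2h+1}\,\mathbf 1_{[a-2h,a+2h]}*\mathbf 1_{[-h,h]}.$$
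This function equals $1$ on $\Omega$ and is supported on $[1-h,5h+1]$. Since $m\ge8h+3$, it vanishes on $-\Omega=[-3h-1,-h-1]$.

Write $\chi(j)=\sum_{\zeta^m=1}b_\zeta\zeta^j$. Cauchy–Schwarz and Parseval give
$$\sum_\zeta|b_\zeta|\le\sqrt{\frac{4h+1}{2h+1}}\le\sqrt2 .$$
For $B\in\mathcal A$, let $B_\chi\in\mathcal A$ be obtained by multiplying the $j$-th block diagonal by $\chi(j)$. With $D_\zeta=\operatorname{diag}(\zeta^iI_p)_i$, we have $B_\chi=\sum_\zeta b_\zeta D_\zeta BD_\zeta^*$. Hence the real-linear map
$$\Phi(B)=B_\chi-(B_\chi)^*$$
has norm at most $3$. Its values are anti-Hermitian, and $\Phi(B)$ agrees with $B$ on the diagonals in $\Omega$.

Put $\mathcal R(B)=e^B-I-B$. On the ball $\|B\|\le1/4$, the power series gives $\|\mathcal R(B)\|\le e^{1/4}-5/4<1/25$ and a Lipschitz constant at most $e^{1/4}-1<0.3$. Also $\|F(Z)\|\le\|F\|_\infty\le 1/25$. Therefore
$$B\longmapsto\Phi\big(Z^aF(Z)-\mathcal R(B)\big)$$
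maps this ball of $\mathcal A$ into the ball of radius $6/25$ and is a contraction.

Its fixed point $B$ is anti-Hermitian. The unitary $e^B=I+B+\mathcal R(B)$ agrees with $Z^aF(Z)$ on $\Omega$. Hence $Z^{-a}e^B$ is the required circulant. ∎

### A.5 Proof of Prop. 3.4

Let $N$ be the least positive integer with $\theta:=\pi/(4N+2)\le1/(25K)$. Then $N\le CK$.

**Amplification.** Let $J_0$ be a union of at most two intervals. Suppose that $V$ is unitary, $X^*X=I$, and
$$P_{J'}VE_{J_0}=\sin\theta\,X.\tag{1}$$
We claim that $X=UE_{J_0}$ for a unitary $U$ with $\ell(U)\le CN(\ell(V)+1)$.

Put $X'=(I-P_{J'})VE_{J_0}/\cos\theta$. Then $X'^*X'=I$ and $X^*X'=0$. Write $\Psi_\phi=\sin\phi\,X+\cos\phi\,X'$, so that $VE_{J_0}=\Psi_\theta$. Consider
$$R=V(2P_{J_0}-I)V^*(I-2P_{J'})=(2\Psi_\theta\Psi_\theta^*-I)(I-2P_{J'}).$$
Since $(I-2P_{J'})\Psi_\phi=\Psi_{-\phi}$, we obtain
$$R\Psi_\phi=2\cos(\theta+\phi)\Psi_\theta-\Psi_{-\phi}=\Psi_{\phi+2\theta}.$$
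Thus $R^NVE_{J_0}=\Psi_{\pi/2}=X$. Lemma 3.1 gives $\ell(R)\le2\ell(V)+13$, which proves the claim.

**Application.** Prop. 3.3, applied to $\sin\theta\,F$, gives a unitary block circulant $W$ with
$$P_{J'}WE_J=\sin\theta\,E_{J'}T.$$
For (a), use (1) with $V=W$ and $J_0=J$. For (b), choose $U_Y$ with $U_YE_0=Y$ and $\ell(U_Y)=c(Y)$, and use (1) with $V=WU_Y$ and $J_0=\{0\}$. ∎

### A.6 Proof of Prop. 3.5

**Auxiliary lemma.** *Let $M$ be a block circulant on $k\le\kappa$ slots. Then $M=T_{[0,k),[0,k)}(F)$ for a symbol supported on $|j|<2k$ with $\|F\|_\infty\le3\|M\|$.*

Let $\mu_j$ be the $k$-periodic sequence of blocks of $M$. For $|z|=1$, the block column $y=k^{-1/2}(z^{-i}I_p)_{0\le i<k}$ is an isometry. Hence
$$\Delta(z):=\sum_{|j|<k}(1-|j|/k)\mu_jz^j=y^*My\tag{2}$$
has norm at most $\|M\|$. By periodicity, $F=(z^{-k}+1+z^k)\Delta$ has coefficient $\mu_j$ for every $|j|<k$. This proves the lemma.

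**Proof of (a): halving the support.** Let $X$ be supported on $[0,2k)$ with $2k\le\kappa$. Regard its halves $X',X''$ as block columns on $k$ slots. At each $k$-th root of unity, choose a factorization
$$\begin{pmatrix}\widehat{X'}(\zeta)\\ \widehat{X''}(\zeta)\end{pmatrix}=V(\zeta)\,\widehat Y(\zeta),$$
where $V(\zeta)$ is a $2p\times p$ isometry. Over $\mathbb R$, make conjugate choices at conjugate roots and real choices at real roots.

The inverse Fourier transform gives block circulants $M',M''$ and a block column $Y$, all on $k$ slots and over $\mathbb F$, with
$$X'=M'Y,\qquad X''=M''Y,\qquad M'^*M'+M''^*M''=I .$$
In particular $Y$, padded with zeros, is a frame supported on $[0,k)$.

Let $F',F''$ be the symbols of $M',M''$ from the auxiliary lemma, and put $J'=[0,k)\cup[3k,4k)$. The coefficients of $F'$ lie in $(-2k,2k)$, and those of $z^{3k}F''$ lie in $(k,5k)$, where $5k\le h$. Therefore
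$$T_{J',[0,k)}(F'+z^{3k}F'')=\begin{pmatrix}M'\\M''\end{pmatrix},\qquad T_{J',[0,2k)}\big((1+z^{2k})I_p\big)=I .$$
Both matrices are isometries, and both symbols have norm at most $6$. Prop. 3.4(a) gives unitaries $U_1,U_2$ of length at most $C$ with
$$U_1Y=E_{J'}\begin{pmatrix}X'\\X''\end{pmatrix}=U_2X .$$
Hence $c(X)\le c(Y)+C$. After $\log_2\kappa$ halvings we reach a frame $E_0Q$ with $Q$ unitary, which has cost at most $3$.

**Proof of (b): an analytic majorant.** We construct a cheap frame whose Fourier transform dominates that of $X$.

Define $w$ on the unit circle by setting $w=\exp(1+\|\widehat X(\zeta)\|)$ on the arc of length $2\pi/\kappa$ centred at each $\kappa$-th root of unity $\zeta$. For $|z|<1$, let
$$\psi(z)=\int_0^{2\pi}\frac{e^{i\phi}+z}{e^{i\phi}-z}\,w(e^{i\phi})\,\frac{d\phi}{2\pi}.$$
Then $\operatorname{Re}\psi\ge e$, so the principal logarithm $g=\log\psi$ is analytic and satisfies
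$$|\operatorname{Im}g|<\pi/2,\qquad g(0)=b:=1+\log\beta(X)\ge1 .$$
Since its imaginary part is bounded, $g$ belongs to the Hardy space $\mathcal H^2$. The real part of $\psi$ is the Poisson integral of $w$. The boundary values of $g$ therefore satisfy $\operatorname{Re}g\ge\log w\ge1$ almost everywhere.

Let $q(z)=\sum_{0\le j<\kappa}(1-j/\kappa)g_jz^j$ be the Fejér mean of $g=\sum_j g_jz^j$. The Fejér kernel is nonnegative, has mean one, and is at least $4\kappa/\pi^2$ on $|\phi|\le\pi/\kappa$. Consequently $|\operatorname{Im}q|\le\pi/2$ on the circle, and
$$\operatorname{Re}q(\zeta)\ge\frac4{\pi^2}\big(1+\|\widehat X(\zeta)\|\big)\qquad(\zeta^\kappa=1).\tag{3}$$
Put $\nu=\|q\|_{L^2}$, with respect to normalized arc length. Since $q(0)=b$ is real, $\nu^2=b^2+2\|\operatorname{Im}q\|_{L^2}^2$. Thus $b\le\nu\le b+3$. Over $\mathbb R$, the weight $w$ is invariant under conjugation, so $\psi$, $g$ and $q$ have real coefficients.

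Let $Y$ be the frame with $\widehat Y=(q/\nu)I_p$. On the circle, the symbol
$$F=\nu^{-1}(b+q-\bar q)\,I_p$$
has norm at most $1+\pi$, and its coefficients of nonnegative index are the blocks of $Y$. Prop. 3.4(b), with $J=\{0\}$, $J'=[0,\kappa)$ and initial frame $E_0$, gives $c(Y)\le C$.

Finally, let $M$ be the block circulant on $\kappa$ slots with Fourier blocks $\nu\widehat X(\zeta)/q(\zeta)$. It has entries in $\mathbb F$ and maps $Y$ to $X$. By (3), $\|M\|\le\pi^2\nu/4$. The auxiliary lemma and Prop. 3.4(b) give
$$c(X)\le C\nu\,(c(Y)+1)\le Cb.\qquad∎$$

### A.7 Proof of Prop. 3.6

**Step 1: short intervals.** We show that
$$c_J(X)\le C\min\{\log m,\ 1+\log\beta(X)\}\qquad\text{if }|J|\le\kappa.\tag{4}$$
Translating $J$ leaves $\beta$ unchanged and costs two shifts, so assume that $J$ starts at $0$.

Write $X_0=-QS$ with $Q$ unitary and $S\succeq0$. Then $D=X-E_0Q$ satisfies
$$D^*X=I+S,\qquad D^*D=2(I+S).$$
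Thus $H=D(2I+2S)^{-1/2}$ is a frame supported on $J$, and
$$(I-2HH^*)X=X-D=E_0Q .$$
This reflection is the identity outside $J$. If $UE_0=H$, it equals $U(I-2P_{\{0\}})U^*$. Together with a slot operation for $Q$, this gives $c_J(X)\le2c(H)+6$.

Since $\|\widehat H(\zeta)\|\le\|\widehat X(\zeta)\|+1$, we have $\beta(H)\le e\beta(X)$. Now (4) follows from Prop. 3.5.

**Step 2: arbitrary intervals.** Split $J$ into $d\le108$ consecutive intervals $J_i$ of at most $\kappa/2$ slots, with first slots $a=a_1<\dots<a_d$. Write $P_{J_i}X=Y_iM_i$, where $Y_i$ is a frame supported on $J_i$ and $M_i$ is $p\times p$. The adjoints of the unitaries attaining $c_{J_i}(Y_i)$ act on disjoint intervals, and together they send $X$ to $\sum_iE_{a_i}M_i$.

Next, for $i=d-1,\dots,1$, write the part of the current frame on the slots $a_i,a_{i+1}$ as $YM$, where $Y$ is a frame supported on these two slots. Then $\beta(Y)\le e^2$, and $[a_i,a_{i+1}]$ has at most $\kappa$ slots. By (4), at most $C$ factors replace this part by $E_{a_i}M$ and leave the rest of the frame unchanged.

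We end with $E_aQ$ for a unitary $Q$, which one slot operation removes. Every operation is the identity outside $J$, so
$$c_J(X)\le C+\sum_{i=1}^dc_{J_i}(Y_i).\tag{5}$$
With (4), this proves the deterministic bound.

**Step 3: random frames.** Let $X$ be uniform. Then $P_{J_i}X$ has rank $p$ almost surely. By unitary invariance, its polar factor $Y_i$ is uniform among the frames supported on $J_i$. By (4), (5) and Jensen's inequality, it suffices to show that a uniform frame $Y$ on $k\ge1$ slots satisfies
$$\mathbb E\exp\|\widehat Y(z)\|\le C\qquad(|z|=1).\tag{6}$$

Let $B$ be the first block of $Y$. For unit vectors $x,y\in\mathbb F^p$, the variable $\operatorname{Re}x^*By$ is a coordinate of a uniform unit vector in real dimension at least $kp$. Its even moments are at most those of a centred Gaussian of variance $1/(kp)$, so
$$\mathbb E\exp(\lambda\operatorname{Re}x^*By)\le\exp\big(\lambda^2/(2kp)\big).$$
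The unit sphere of $\mathbb F^p$ has a $1/4$-net of size at most $81^p$, and $\|B\|\le2\max\operatorname{Re}x^*By$ over pairs from this net. Taking $\lambda=4p\sqrt k$ gives
$$\mathbb E\exp(2p\sqrt k\,\|B\|)\le(81^2e^8)^p .$$
By Jensen's inequality, $\mathbb E\exp(2\sqrt k\,\|B\|)\le81^2e^8$.

Splitting each $z^j$ into real and imaginary parts writes $\widehat Y(z)=B_1+iB_2$. Each $B_l$ is a real linear combination of the blocks of $Y$, with coefficient vector of norm $\rho_l\le\sqrt k$. By invariance, $B_l$ has the law of $\rho_lB$. Cauchy–Schwarz now gives (6). ∎

### A.8 Proof of Thm. 4.1

**Proof of (i).** By Lemma 3.2 we may assume $m\ge54$. Let $1\le s\le k\le m$, and let $V_0$ be a unitary equal to the identity outside $[0,k)$.

Suppose that $V_j$ is the identity outside $[j,k)$. Then $V_jE_j$ is a frame supported on $[j,k)$. Choose $U_j$ attaining $c_{[j,k)}(V_jE_j)$, and put $V_{j+1}=U_j^*V_j$. This matrix is the identity outside $[j+1,k)$. Hence
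$$U_0\cdots U_{s-1}\ \text{ has the same first $sp$ columns as }V_0,\tag{7}$$
and the two matrices are equal when $s=k$.

The sets $\{\ell\le t\}$ are compact and semialgebraic, so $U_j$ can be chosen as a Borel function of $V_jE_j$. Suppose that $V_j$ is Haar distributed on the unitary group of $[j,k)$. Then $V_jE_j$ is uniform. Right multiplication of $V_j$ by a unitary of $[j+1,k)$ leaves $U_j$ unchanged, so $V_{j+1}$ is Haar distributed on that smaller group. Prop. 3.6 therefore gives
$$\ell(U_0\cdots U_{s-1})\le Cs\log m\ \text{ always},\qquad \mathbb E\,\ell(U_0\cdots U_{s-1})\le Cs\ \text{ for Haar }V_0.\tag{8}$$

Now fix a unitary $U$ equal to the identity outside $[0,k)$, and let $V$ be Haar distributed on the group of such unitaries. Then $U=(UV^*)V$, and both factors are Haar distributed. Taking $s=k$ in (8) gives
$$\ell(U)\le\mathbb E\,\ell(UV^*)+\mathbb E\,\ell(V)\le Ck.\tag{9}$$
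The case $k=m$ proves (i).

**Proof of (ii).** Write $\sigma_j=\sigma_j(A)$. Put $\rho_i=\sigma_{i+1}/\sigma_i$ if $\sigma_i>0$, and $\rho_i=0$ otherwise. Define
$$\sigma'_j=\sigma_1\prod_{i<j,\ i\text{ even}}\rho_i,\qquad \sigma''_j=\prod_{i<j,\ i\text{ odd}}\rho_i .$$
Both lists are nonincreasing, and $\sigma'_j\sigma''_j=\sigma_j$. Moreover, $\sigma'_{2l-1}=\sigma'_{2l}$ and $\sigma''_{2l}=\sigma''_{2l+1}$. Each list thus contains at least $\lfloor(n-1)/2\rfloor$ disjoint pairs of equal numbers.

Consider real block circulants with nonnegative diagonal Fourier blocks. The real roots of unity carry $d$ unconstrained diagonal entries, where $d=p$ for odd $m$ and $d=2p$ for even $m$. The other entries must form $(n-d)/2\le\lfloor(n-1)/2\rfloor$ equal pairs. Hence there are real block circulants $T',T''$ with singular values $\sigma'$ and $\sigma''$.

The singular value decompositions of $A$, $T'$ and $T''$ give $A=U_1T'U_2T''U_3$ with each $U_i$ unitary over $\mathbb F$. Apply (i) to $U_1,U_2,U_3$.

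**Proof of (iii).** Let $S$ be the nilpotent shift, with $SE_i=E_{i+1}$ for $i<m-1$ and $SE_{m-1}=0$. Every Toeplitz factor satisfies
$$ST-TS=STP_{\{m-1\}}-P_{\{0\}}TS .$$
The nuclear norm of this commutator is at most $2p\|T\|$. By the product rule, $SA-AS$ has nuclear norm at most $2pt\,\Gamma\|A\|$.

For $1\le s\le m$, let $D_s$ be block diagonal, with $(-1)^iI_p$ on the slots $i<s$ and zero elsewhere. Then $SD_s-D_sS$ has $(s-1)p$ singular values equal to $2$. Every chain with product $D_s$ therefore satisfies
$$t\,\Gamma\ge s-1.\tag{10}$$
Take $s=m$. ∎

### A.9 Proof of Thm. 4.2

If $\|A-uv^*\|\le1/2$, then $|u^*Av|\ge1/2$ and $\|A\|\le3/2$, so the hypothesis holds. For the lower bound we may work over $\mathbb C$. We show that each factor expands a weighted Fourier norm by a bounded amount.

**Step 1: a bounded symbol.** We use the matrix Carathéodory–Schur theorem [4]:

> If a lower triangular block Toeplitz matrix has norm at most $1$, then its blocks are the initial Taylor coefficients of an analytic matrix function on the disc with supremum norm at most $1$.

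Split a Toeplitz factor $T$ into three factors with blocks
$$(1-|j|/m)\,\tau_j,\qquad \max(j,0)\,\tau_j/m,\qquad\max(-j,0)\,\tau_j/m .$$
By the identity (2), which does not use periodicity, the first has a generating function bounded by $\|T\|$. The second equals $m^{-1}\sum_{l=1}^{m-1}P_{[l,m)}TP_{[0,l)}$. It is lower triangular with norm at most $\|T\|$, so the quoted theorem applies. The same holds for the adjoint of the third.

Hence there is a matrix function $F\in L^\infty$ with $\|F\|_\infty\le3\|T\|$ whose Fourier coefficients are $\tau_j$ for $|j|<m$. If $\Pi$ projects onto the frequencies $0,\dots,m-1$, then
$$\widehat{Tx}=\Pi(F\widehat x)\qquad(x\in\mathbb C^n).$$

**Step 2: a weighted estimate.** Put $a=1-\delta$, $\alpha=a\pi/2$ and $w(e^{i\theta})=|\cot(\theta/2)|^a$. Write $\|f\|_w^2=\int\|f\|^2w\,d\theta/2\pi$ for $\mathbb C^p$-valued functions. The function $g(z)=\big((1+z)/(1-z)\big)^a$ belongs to $\mathcal H^1$ and has boundary values $we^{\pm i\alpha}$. Therefore
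$$|w-g\cos\alpha|=w\sin\alpha .$$

Split a trigonometric polynomial as $f=f_++f_-$, where $f_+$ contains the frequencies at least some integer $k$. The scalar function $f_-^*f_+$ has only positive frequencies, so $\int f_-^*f_+\,g\,d\theta=0$. It follows that
$$\Big|\int f_-^*f_+\,w\,\frac{d\theta}{2\pi}\Big|\le\sin\alpha\,\|f_+\|_w\|f_-\|_w .$$
Expanding $\|f\|_w^2$ and completing the square gives $\|f\|_w\ge\cos\alpha\,\|f_+\|_w$. Also $\cos\alpha=\sin(\delta\pi/2)\ge\delta$.

Using $k=0$ and $k=m$, we obtain $\|\Pi f\|_w\le(2/\delta)\|f\|_w$. This extends to bounded $f$ by taking Fejér means and using dominated convergence. With Step 1,
$$\|\widehat{Tx}\|_w\le(6/\delta)\,\|T\|\,\|\widehat x\|_w.\tag{11}$$

**Step 3: the test vectors.** We have $\widehat v(z)=\widehat u(-z)$ and $w(-z)=1/w(z)$. Hence $\|\widehat v\|_w=\|\widehat u\|_{1/w}$. Moreover,
$$\|\widehat u(e^{i\theta})\|^2\le\min\Big\{m,\ \frac1{m\sin^2(\theta/2)}\Big\}.$$
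The substitution $x=\tan(\theta/2)$ gives
$$\|\widehat u\|_{1/w}^2\le\frac2\pi\int_0^\infty x^a\min\Big\{m,\frac1{mx^2}\Big\}dx=\frac{4m^{-a}}{\pi(1-a^2)}\le\frac{2m^{\delta-1}}\delta .$$
By Parseval, Cauchy–Schwarz and (11),
$$\frac{\|A\|}3\le|u^*Av|\le\|\widehat u\|_{1/w}\|\widehat{Av}\|_w\le\frac{2m^{\delta-1}}{\delta}\Big(\frac6\delta\Big)^t\prod_i\|T_i\| .$$
Rearranging proves the lower bound.

**Step 4: the converse.** Write a matrix of rank at most $p$ as $A=XSY^*$, with frames $X,Y$ and $\|S\|=\|A\|$. Let $M_X$ be the block circulant with first block column $X$, and let $M_Y$ be the one with last block column $Y$. Their Fourier blocks have norm at most $\sqrt m$. Then
$$A=M_X\,(E_0SE_{m-1}^*)\,M_Y^*$$
is a chain of three Toeplitz factors with $\Gamma\le m$. ∎

### A.10 Proof of Thm. 4.3

For $m<54$, parts (i) and (ii) follow from Thm. 4.1. That theorem also gives the bound $Cm$ in (i) for all $m$. In (i) and (ii) we may therefore assume $m\ge54$.

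**Proof of (i).** Normalize $\|A\|=1$. Write $A=UDV^*$, where $U,V$ are unitary and $D$ is diagonal and supported on the first $s$ slots. By Lemma 3.1, applied to each of these slots and to the remaining interval, $D$ is a product of at most $3s+3$ Toeplitz factors of norm at most $1$.

Only the first $sp$ columns of $U$ and $V$ affect $A$. By (7) and (8) with $k=m$, we may replace $U$ and $V$ by unitaries of length at most $Cs\log m$. All factors in the resulting chain have norm at most $1$, so it is lossless.

If $U$ is unitary with $\operatorname{rank}(U-I)\le sp$, then $U=VU'V^*$, where $V$ is unitary and $U'$ is the identity outside $[0,s)$. Again only the first $sp$ columns of $V$ matter. By (8) and (9), $\ell(U)\le Cs\log m$.

**Proof of (ii).** By invariance, $A/\|A\|$ has the law of $UDV^*$, where $U,V$ are Haar distributed and independent of $D$. Repeat the proof of (i) with the expectation bound in (8).

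**Proof of (iii).** Inequality (10) gives $L(D_s)\ge s-1$. By Thm. 4.2 with $\delta=1/2$, a lossless chain for $uv^*$ satisfies $12^{t+1}\ge\sqrt m$, so $L(uv^*)\ge\frac15\log m-1$. Both matrices have rank at most $sp$, and every chain has length at least one. The larger of the two lengths is therefore at least $(s+\log m)/C$. ∎

## B Limitations

The constants in the upper bounds are large and have not been optimized. The lower bound in Thm. 4.2 is also asymptotic, and it is not informative at the block sizes used in [11].

Our results concern which chains exist and how they amplify matrix gradients. They do not show that gradient descent finds a lossless chain, and we report no experiments.

Finally, we determine the order of the worst-case lossless length at rank $sp$ when $s$ is bounded and when $s$ is proportional to $m$. In between, it lies between constant multiples of $s+\log m$ and $\min\{m,s\log 2m\}$, and its exact order remains open.
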